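# Spanning Trees Set the Optimal Noise Gain of Bounded-Degree Layered Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise passed along a stack of diffusively coupled networks can grow at every layer by a factor that diverges with the network size. I determine how much of this growth can be avoided by designing the inter-layer links alone. Consider any sequence of connected $n$-node layers with edge weights at least one and bounded weighted degrees. I construct signed, nearly orthogonal couplings whose number of links per node is bounded independently of size and depth. Up to any prescribed tolerance, they bring the variance gain per layer down to $(n\tau)^{-2/(n-1)}<1$, where $\tau$ is the weighted number of spanning trees of the layer. Up to depths proportional to $n$, no nearly orthogonal coupling has a better rate, even a dense one. For two copies of an arbitrary connected network, explicit one-to-one links keep the amplification factor at most 2.

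---

**Introduction.**— In many networked systems the state of one layer drives the dynamics of another, so that noise reaches layers which are not directly exposed to it. For a single diffusive network, the resulting fluctuations and their dependence on the topology are well understood [1,2]. Tyloo [3] showed that layering can make them far worse. When identical layers are linked node by node, each additional layer multiplies the variance by roughly $\lambda_2^{-2}$, where $\lambda_2$ is the algebraic connectivity. For cycles of $n$ nodes this factor is of order $n^4$. In nonlinear systems the same mechanism shortens escape times [4].

Two remedies are proposed in Ref. [3]. One is to increase $\lambda_2$, which means rebuilding the layers. The other, left there for future research, is to prevent the eigenmodes of connected layers from overlapping. It is not obvious that this can be done with few links. Eigenmodes generally extend over the whole network, and in a deep stack the slow output of one layer must avoid the slow modes of many later ones.

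In this letter, I show that the second remedy works for all connected layers of bounded degree, with a bounded number of links per node, and I find the best rate it can achieve. The algebraic connectivity is replaced by the geometric mean of the nonzero Laplacian eigenvalues. By Kirchhoff's theorem this mean counts spanning trees, and it exceeds one for every connected unweighted network.

Inter-layer links have previously been optimized for algebraic connectivity [5], and repulsive links have been used to restore synchrony [6]. Eigenmode overlaps also enter the stability of multilayer synchronization [7], and spanning trees bound the variance of a single layer from below [2]. Interleaving a walk with permutations can speed up mixing [8–10]. It is also known that suitable rotations between the factors of a matrix product can lower its growth to the rate set by the determinant [11]. With dense couplings, attaining that rate is elementary in the present model too (Lemma 1). The contribution here is to attain it with sparse couplings, at all frequencies at once, and with constants that stay bounded as $\lambda_2\to0$.

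**Layered networked system.**— Each layer is a connected undirected network on $n\ge2$ nodes, with Laplacian $L_k$ and eigenvalues $0=\lambda_1^{(k)}<\lambda_2^{(k)}\le\dots\le\lambda_n^{(k)}$. Let $\Pi=I-\mathbf 1\mathbf 1^T/n$ subtract the mean. The dynamics reads

$$
\dot x^{(1)}=-L_1x^{(1)}+\eta,\qquad 
\dot x^{(k+1)}=-L_{k+1}x^{(k+1)}+Q_k\Pi x^{(k)},\tag{1}
$$

with $\langle\eta_i(t)\eta_j(t')\rangle=\eta_0^2\delta_{ij}\delta(t-t')$. The real matrix $Q_k$ holds the inter-layer links, and $Q_k=I$ is the model of Ref. [3].

Write $z=\mathrm i\omega$ and $G_k=(z+L_k)^{-1}\Pi$. The stationary variance of layer $m$ about its mean is

$$
V_m=\langle|\Pi x^{(m)}|^2\rangle=\frac{\eta_0^2}{2\pi}\int\|H_m\|_F^2\,d\omega,\qquad H_m=G_mQ_{m-1}\cdots Q_1G_1 .\tag{2}
$$

Here $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ will denote the operator norm. If layer $k$ were driven directly by $\eta$, its variance would be $v_k=\frac{\eta_0^2}{2}\sum_{\alpha\ge2}1/\lambda_\alpha^{(k)}$.

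I call a layer *$\Delta$-bounded* if its edge weights are at least 1 and its weighted degrees are at most $\Delta$. Let $\tau_k$ be the sum, over the spanning trees of layer $k$, of the product of their edge weights. Kirchhoff's theorem gives

$$
g_k:=\Big(\prod_{\alpha\ge2}\lambda_\alpha^{(k)}\Big)^{1/(n-1)}=(n\tau_k)^{1/(n-1)},\tag{3}
$$

and $1<g_k\le2\Delta$ for a $\Delta$-bounded layer.

Fluctuations can always be reduced by weakening the coupling. To exclude this, I call $Q$ *$\epsilon$-lossless* if all its singular values lie in $[1,1+\epsilon]$.

**Theorem 1.** *For every $\Delta\ge1$ and $0<\epsilon\le1$ there is a constant $K=K(\Delta,\epsilon)$ such that the following holds for every $n$ and every sequence of $\Delta$-bounded layers.*

*(a) There are $\epsilon$-lossless couplings $Q_1,Q_2,\dots$, with at most $K$ nonzero entries in each row and column, such that for all $m\ge1$,*

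$$
V_m\le K\,e^{\epsilon m}\Big(\prod_{k=1}^m g_k^{-2}\Big)\,\frac1m\sum_{k=1}^m v_k .\tag{4}
$$

*(b) For all $\epsilon$-lossless couplings, sparse or not, and all $m\le n/K$,*

$$
V_m\ge K^{-1}e^{-\epsilon m}\Big(\prod_{k=1}^m g_k^{-2}\Big)\,n\,\eta_0^2 .\tag{5}
$$

Since $v_k=O(\eta_0^2n^2)$ by Eq. (7) below, the two bounds have the same exponential rate for $\ln n\ll m\ll n$. In this sense $g_k^{-2}$ is the optimal gain of layer $k$. Part (a) is proved frequency by frequency. It therefore also holds for spatially independent colored noise with any common power spectrum, with $v_k$ computed for that noise.

For identical layers, Eq. (4) bounds the amplification factor by $V_m/V_1\le K(e^\epsilon/g^2)^m$. On cycles, the gain per layer drops from order $n^4$ to at most $e^\epsilon$. On large square lattices $g\to3.21\ldots$ [12], so a gain of order $n^2$ becomes a roughly tenfold reduction per layer.

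Scrambling the node labels does not achieve this. Averaging over independent uniform permutations $Q_k$ gives a zero-frequency gain of $(n-1)^{-1}\sum_{\alpha\ge2}\lambda_\alpha^{-2}$ per layer, which is of order $n^3$ on cycles.

**Two layers.**— I start with a case where the coupling is explicit and no degree bound is needed. Take the same connected network in both layers, with arbitrary positive edge weights $b_{ij}$. Choose signs $\sigma_i=\pm1$ such that no single flip increases the total weight of the edges joining opposite signs, and set

$$
Q_1=\operatorname{diag}(\nu),\qquad \nu_i=\tfrac12\sum_jb_{ij}(\sigma_i-\sigma_j).\tag{6}
$$

**Theorem 2.** *These gains satisfy $L_{ii}/2\le|\nu_i|\le L_{ii}$, and $|\nu_i|\ge1$ if the network is unweighted. They give $V_2\le2V_1$.*

*Proof.* The number $|\nu_i|$ is the weight of the cut edges at node $i$, which gives the first claims.

Let $\Sigma=\operatorname{diag}(\sigma)$, and let $L'$ be the Laplacian with weights $b_{ij}(\sigma_i+\sigma_j)/2$. Checking one edge at a time gives
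$$Q_1=\tfrac12(\Sigma L+L\Sigma)-L'.$$
Since $-L\preceq L'\preceq L$, one has $L'=L^{1/2}ML^{1/2}$ with $M$ symmetric and $\|M\|\le1$. In the eigenbasis of $L$, it follows that
$$(Q_1)_{\alpha\beta}^2\le\tfrac12(\lambda_\alpha+\lambda_\beta)^2(\Sigma_{\alpha\beta}^2+M_{\alpha\beta}^2).$$
Evaluating Eq. (2) then yields

$$
V_2=\frac{\eta_0^2}{2}\sum_{\alpha,\beta\ge2}\frac{(Q_1)^2_{\alpha\beta}}{\lambda_\alpha\lambda_\beta(\lambda_\alpha+\lambda_\beta)}
\le\frac{\eta_0^2}{4}\sum_{\alpha,\beta\ge2}(\Sigma_{\alpha\beta}^2+M_{\alpha\beta}^2)\Big(\frac1{\lambda_\alpha}+\frac1{\lambda_\beta}\Big)\le2V_1,
$$

because the rows and columns of $\Sigma$ and $M$ have norm at most one. ∎

**Lower bound.**— The rest of the letter proves Theorem 1. It is enough to prove it with fixed multiples of $\epsilon$ in place of $\epsilon$. The symbol $c$ denotes positive constants that depend only on $\Delta$ and $\epsilon$ and may change from line to line. The standard eigenvalue and singular value inequalities that I use are in Ref. [13].

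The nodes of any connected graph can be ordered so that consecutive nodes are at distance at most 3 [14]. In a $\Delta$-bounded layer, each edge lies on at most $c$ of the short paths joining consecutive nodes. If $L_{\rm path}$ is the Laplacian of the path that follows this order, then

$$
L_{\rm path}\preceq cL,\qquad\text{hence}\qquad \lambda_{j+1}\ge (j/n)^2/c .\tag{7}
$$

To prove (b), define $\hat H_m$ by replacing each $G_k$ in Eq. (2) with $\hat G_k=(z+L_k+I-\Pi)^{-1}$. The difference $\hat H_m-H_m$ has rank at most $m$. The decreasingly ordered singular values therefore satisfy $s_j(H_m)\ge s_{j+m}(\hat H_m)$.

Equation (7) gives $s_j(\hat G_k)\le c(n/j)^2$ and

$$
|\det\hat G_k|^{-1}\le g_k^{\,n}\prod_{j\ge1}\big(1+c|\omega|n^2/j^2\big)\le g_k^{\,n}e^{\pi n\sqrt{c|\omega|}}\le g_k^{\,n}e^{\epsilon n}
$$

for $|\omega|\le\omega_0(\Delta,\epsilon)$. The product of the $m$ largest singular values is submultiplicative. Using also $|\det Q_k|\ge1$ and $\|Q_k\|\le2$, one obtains

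$$
\prod_{j>m}s_j(\hat H_m)\ge\prod_{k=1}^m\Big[g_k^{-n}e^{-\epsilon n}(cn/m)^{-2m}\Big].
$$

If $m/n$ is small enough, each bracket is at least $(g_ke^{4\epsilon})^{-(n-m)}$. The arithmetic–geometric mean inequality gives
$$\|H_m\|_F^2\ge(n-m)\,e^{-8\epsilon m}\prod_kg_k^{-2}.$$
Integrating over $|\omega|\le\omega_0$ proves (b).

**Two tools.**— The *spread* of a vector is its largest entry minus its smallest.

**Lemma 1.** *If two vectors $u,a$ have zero mean and spread at most $r$, then so does $u+a$ after a suitable permutation of the entries of $a$.*

*Proof.* Order $a$ oppositely to $u$. Then $u_i-u_j$ and $a_i-a_j$ have opposite signs. ∎

Lemma 1 already gives dense couplings with the right rate. Let each $Q_k$ be orthogonal and map the eigenvectors of $L_k$ to those of $L_{k+1}$, fixing $\mathbf 1$. Choose the matchings by applying the lemma successively to the vectors $(\ln(g_k/\lambda^{(k)}_\alpha))_{\alpha\ge2}$, whose spread is at most $\ln(cn^2)$. Then

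$$
\|H_m\|\le cn^2\prod_kg_k^{-1}.\tag{8}
$$

I use this only for bounded $n$.

Below, every matrix is a family indexed by $n$, the sequence of layers and $k$. A family is *sparse* if its norms and its numbers of nonzero entries per row and column are bounded independently of these data. It is *nearly sparse* if it is a uniform limit, in operator norm, of sparse families. This is a finite-dimensional version of the algebra studied in Ref. [15].

Sums, products, transposes and submatrices preserve both properties. If $M$ is symmetric and nearly sparse, polynomial approximation shows that $f(M)$ is nearly sparse for uniformly bounded, uniformly Lipschitz functions $f$.

I also need the restricted invertibility theorem of Bourgain and Tzafriri, in the following form due to Spielman and Srivastava [16]. If $P$ is an orthogonal projection of rank $r$ in $\mathbb R^N$ and $0<t<1$, then $P$ has a principal submatrix of size at least $\lfloor t^2r\rfloor$ whose eigenvalues are all at least $(1-t)^2r/N$. It yields the following auxiliary statement of Weyl–von Neumann type.

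**Lemma 2.** *Let $M$ be nearly sparse and symmetric, of size $N\le n$. Fix $\zeta>0$ and $0<\delta<1$, and let $s$ be an integer with $\delta n\le s\le N$. For large $n$ there is a nearly sparse orthogonal $O$ such that*
$$\|O^TMO-D\oplus M'\|\le\zeta.$$
*Here the "corner" $M'$ is the last $s\times s$ diagonal block of $O^TMO$, and $D$ is diagonal and lists $N-s$ of the eigenvalues of $M$.*

*Proof.* Let $0\preceq F\preceq I$ be nearly sparse, of size at most $n$, with the eigenvalue 1 of multiplicity $r$. Fix $0<\beta<1$. I claim that some nearly sparse orthogonal matrix has at least $r-\beta n-1$ columns in the range of $F$.

This is trivial if $r\le\beta n$. Otherwise, apply restricted invertibility with $t^2=1-\beta$ to the projection on that eigenspace. It gives a matrix $Y_0$, whose columns are at least $r-\beta n-1$ coordinate vectors, with $Y_0^TFY_0\succeq\kappa I$ and $\kappa=(1-t)^2\beta$.

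For $0\le u\le1$, put $Y_u=(1-u)Y_0+uFY_0$. Then $Y_0^TY_u\succeq\kappa I$, so the singular values of $Y_u$ lie in $[\kappa,1]$. The projections $Y_u(Y_u^TY_u)^{-1}Y_u^T$ are thus nearly sparse and uniformly Lipschitz in $u$. Two orthogonal projections with $\|P-P'\|\le1/2$ are conjugated by the orthogonal matrix [17]
$$[P'P+(I-P')(I-P)]\,[I-(P-P')^2]^{-1/2}.$$
A bounded number of such steps maps the range of $Y_0$ onto that of $FY_0$. This proves the claim.

Now cover the real line periodically, with period $\zeta/2$, by closed intervals separated by gaps that occupy a fraction $\delta/2$ of the line. Shift the pattern so that at most $\delta n/2$ eigenvalues of $M$ fall in the gaps. Let $f_j$ be the trapezoidal function that equals 1 on the $j$th interval and reaches 0 one third of the way into the adjacent gaps. Let $\chi$ equal the midpoint of that interval on the support of $f_j$, and be linear between supports. Then $|\chi(\lambda)-\lambda|\le\zeta/2$, and only boundedly many $f_j(M)$ are nonzero.

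Apply the claim to the first of them. The selected columns are annihilated by all the other $f_j(M)$. In the new basis those matrices are therefore supported on the remaining coordinates, where the claim can be applied again. For small $\beta$ and large $n$, this produces at least $N-\delta n$ columns that are eigenvectors of $\chi(M)$.

Placing $N-s$ of them first gives $O^T\chi(M)O=\chi(D)\oplus M''$. This matrix is within $\zeta/2$ of both $O^TMO$ and $D\oplus M'$. ∎

**Transporting the slow modes.**— I now construct the couplings. Each layer receives an input basis $U_k$ and an output basis $W_k$, and $Q_k$ will be proportional to $U_{k+1}W_k^T$. The coordinates between two layers are split into three groups.

- The group $+$ collects the slowly varying output of a layer. It carries this output through the following layers in local patterns that avoid their slow modes. The data are repeatedly coarsened, as in a Haar transform, so that the outputs of many layers fit together.
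- The group $-$ is the mirror image, and prepares the slowly varying inputs of later layers.
- The group $0$ contains almost all coordinates and is balanced with Lemma 1.

There are two integer parameters. First $A\ge2$ is taken large, then $\ell$ is taken large in terms of $A$, and finally $n\ge n_*$ with $n_*$ large. The constants $c$ do not depend on these choices.

Put $T=\lceil1/\epsilon\rceil$ and $\theta=2^{-1/T}\ge e^{-\epsilon}$. Choose $q$ with $\ell\le n/2^q<2\ell$, and set

$$
J=qT,\qquad n_j=2^{\,q-\lfloor j/T\rfloor}\quad(0\le j\le J),\qquad p=\sum_{j=0}^Jn_j .
$$

Then $n/\ell<2p\le4Tn/\ell$. The three groups have sizes $p$, $p$ and $N=n-2p$.

Until the last step, $0<|\omega|\le2\Delta$. The bases will not depend on $\omega$. I drop the index $k$ when possible. With $R=(\omega^2+L^2)^{-1/4}\Pi$, one has

$$
\begin{gathered}
GL=\Pi-zG,\qquad \|GL\|\le1,\qquad G=R\Theta R\ \text{ with }\ \|\Theta\|\le1,\\
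\|R\|\le|\omega|^{-1/2},\qquad RLR\preceq I .
\end{gathered}\tag{9}
$$

*Local patterns.* Let $\phi_i=Le_i/|Le_i|$. This unit vector has zero mean, and
$$2\Delta\ge|L\phi_i|\ge|Le_i|\ge L_{ii}.$$
Since $\sum_iL_{ii}\ge(n-1)g$ and $L_{ii}\le\Delta$, at least $n/c$ nodes have $L_{ii}\ge e^{-\epsilon}g$. By pigeonholing, there is $\gamma\ge e^{-\epsilon}g$ such that at least $n/c$ nodes satisfy $\gamma\le|L\phi_i|\le e^\epsilon\gamma$.

Among them, greedily select $2p$ *centers* at mutual distances greater than $A^5$. This is possible for large $\ell$. Use half of their vectors $\phi_i$ as the columns of a matrix $\Phi$, and the other half as the columns of $\Psi$.

One has $\Phi=L\Xi$, where $\Xi$ has columns $e_i/|Le_i|$. Since $\|\Xi\|\le1$ and $\Xi^TL\Xi\preceq I$, Eq. (9) gives

$$
\|G\Phi\|\le1,\qquad\|R\Phi\|\le1,\tag{10}
$$

and likewise for $\Psi$.

Because $\Psi^TL\Phi=0$, one also has $\Psi^TL^2G\Phi=-z\Psi^TL^2G\,\Xi$. The function $\lambda^2/(z+\lambda)$ is 2-Lipschitz on $[0,2\Delta]$. By Jackson's theorem it is within $cA^{-5}$ of a polynomial $f$ of degree less than $A^5$. The separation of the centers gives $\Psi^Tf(L)\Xi=0$, so

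$$
\|\Psi^TL^2G\Phi\|\le c\,|\omega|\,A^{-5}.\tag{11}
$$

*Cells.* Cut the node ordering used in Eq. (7) into $n_0$ segments with lengths between $\ell$ and $2\ell$. Let $\pi(i)$ be the center within distance 2 of $i$ if there is one, and $\pi(i)=i$ otherwise. A *cell* is the preimage of a segment under $\pi$.

Cells have at most $c\ell$ nodes, and each column of $\Phi,L\Phi,\Psi,L\Psi$ is supported in one cell. Cells are also nonempty. Indeed, a run of consecutive nodes moved by $\pi$ stays in a single ball of radius 2, so it has fewer than $\ell$ nodes.

At level $j$, merge the cells into $n_j$ groups of $2^{\lfloor j/T\rfloor}$ consecutive ones. Let $C_{k,j}$ have the normalized indicators of these groups as columns. Put $E_{k,j}=C_{k,j}C_{k,j}^T$ and $C=C_{k,0}$.

For a vector $f$, let $\bar f$ be its average over the corresponding groups of segments. Then $\bar f\circ\pi$ lies in the range of $E_{k,j}$. The Poincaré inequality on a path and Eq. (7) give

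$$
|f-\bar f\circ\pi|\le|f-f\circ\pi|+c|f-\bar f|\le c\,\ell\,\theta^{-j}(f^TLf)^{1/2}.
$$

By Eq. (9), and because level $J$ has a single group,

$$
\|(I-E_{k,j})R_k\|\le c\,\ell\,\theta^{-j},\qquad C_{k,J}^TR_k=0 .\tag{12}
$$

*The groups $\pm$.* Set $L_k=L_1$ for $k\le0$, and identify $\mathbb R^p$ with $\bigoplus_{j=0}^J\mathbb R^{n_j}$. In layer $k$, define the shift $S:\mathbb R^p\to\bigoplus_{j=1}^J\mathbb R^{n_j}$ by

$$
(Sb)_{j+1}=C_{k-1-j,\,j+1}^TC_{k-1-j,\,j}\,b_j\qquad(0\le j<J).
$$

Define $S'$ in the same way, with $k+1+j$ in place of $k-1-j$. The rows of each shift are unit vectors with disjoint supports of size at most two. Put

$$
W^+=[\,C,\ \Phi S^T],\quad W^-=L\Psi/\gamma,\qquad U^+=L\Phi/\gamma,\quad U^-=[\,C,\ \Psi S'^T].\tag{13}
$$

The columns of $[W^+,W^-]$ are orthogonal. Those of $W^+$ have norm 1, and those of $W^-$ have norms in $[1,e^\epsilon]$. Their orthogonal complement has a sparse orthonormal basis $B$. To obtain it, first complete the rows of $S$ to a sparse orthogonal matrix, and then complete the columns of $C,\Phi,L\Psi$ cell by cell. Define $B'$ likewise for $[U^+,U^-]$.

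*Weights.* The following matrices are used only in the estimates. Fix the depth $m$, and redefine $R_k=0$ for $k\notin\{1,\dots,m\}$. Let

$$
\begin{gathered}
\Gamma_k^+=\bigoplus_{j=0}^J\theta^jC_{k-j,j}^TR_{k-j},\qquad 
\Gamma_k^-=\bigoplus_{j=0}^J\theta^jC_{k+1+j,j}^TR_{k+1+j},\\
\Omega_k^\pm=\big[A^4I+A^2\Gamma_k^\pm(\Gamma_k^\pm)^T\big]^{\pm1/2}.
\end{gathered}\tag{14}
$$

The matrix $\Omega_k^+$ maps the unit ball onto the set of vectors $A^2y+A\Gamma_k^+a$ with $|y|^2+|a|^2\le1$. Both $\|\Omega_k^+\|$ and $\|(\Omega_k^-)^{-1}\|$ are at most $cA^2|\omega|^{-1/2}$.

Let $1\le k\le m$. Equations (9) and (10) give

$$
\gamma GU^+(A^2y+A\Gamma_{k-1}^+a)=A^2y'+A\Phi\Gamma^+_{k-1}a,\qquad|y'|\le|y|+c|a|/A,\tag{15}
$$

where $y'=GL\Phi y-zG\Phi\Gamma^+_{k-1}a/A$. The second term on the right of Eq. (15) is read out as follows:

$$
(W^+)^T\Phi\Gamma^+_{k-1}a=\theta^{-1}\Gamma_k^+(0,a_0,\dots,a_{J-1}),\qquad\|B^T\Phi\Gamma^+_{k-1}\|\le c\ell .\tag{16}
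$$

The identity follows from the nesting of the groups of cells. For the inequality, note that $BB^T\Phi=\Phi(I-S^TS)$. The matrix $(I-S^TS)\Gamma^+_{k-1}$ is block diagonal. Its last block vanishes, and its other blocks are $\theta^jC_{i,j}^T(I-E_{i,j+1})R_i$ with $i=k-1-j$. Equation (12) bounds them by $c\ell$.

Finally, $(W^+)^TRv=(C^TRv,\ S\Phi^TRv)$ equals $A^2y+A\Gamma_k^+a$ with $a=(v/A,0,\dots,0)$ and $|y|\le|v|/A^2$. The columns of $B$ and $B'$ are orthogonal to those of $C$, so Eq. (12) applies to them. Thus

$$
\|(\Omega_k^+)^{-1}(W^+)^TR\|\le2/A,\qquad\|RB\|,\ \|RB'\|\le c\ell .\tag{17}
$$

**Balancing the other modes.**— Set

$$
\lambda_*=\ell^{-1/8},\qquad s=\lceil n\ell^{-1/20}\rceil,\qquad h=\epsilon\lceil3\epsilon^{-1}\ln\ell\rceil,\qquad\zeta=e^{-\ell}.
$$

Then $2p\le s$ and $\ell^3\le e^h\le c\ell^3$. I write $\approx$ when a difference is, in norm, smaller than any fixed power of $1/\ell$ as $\ell\to\infty$, uniformly in the layers, in $n\ge n_*$ and in $\omega$. Such errors remain negligible after multiplication by fixed powers of $e^h$ or $1/\lambda_*$.

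Let $\tilde L=\max(L,\lambda_*)$, in the sense of functional calculus, and $\tilde G=(z+\tilde L)^{-1}$.

*A cutoff.* Let $X$ be the orthogonal projection on the span of the columns of $C,\Phi,L\Phi,\Psi,L\Psi$. It is block diagonal over the cells, hence sparse, and has rank at most $cn/\ell$. Define the nearly sparse matrices

$$
Y=(\tilde L-L)^2+\sum_{0\le j\le\sqrt\ell}\tilde L^jX\tilde L^j,\qquad P=\max(0,\ I-\zeta^{-2}Y).
$$

By Eq. (7), $Y$ has rank at most $1+cn\ell^{-1/16}+cn\ell^{-1/2}\le s$. Since $PYP\preceq\zeta^2I$, both $\|(\tilde L-L)P\|$ and $\|X\tilde L^jP\|$, for $j\le\sqrt\ell$, are at most $\zeta$.

Now write $\tilde G=(\bar z+\tilde L)(\omega^2+\tilde L^2)^{-1}$ and expand the inverse in powers of $I-(\omega^2+\tilde L^2)/(8\Delta^2)$. This matrix has norm at most $1-\ell^{-1/4}/(8\Delta^2)$. Hence $\tilde G\approx f(\tilde L)$ for a polynomial $f$ of degree at most $\sqrt\ell$, with coefficients at most $c^{\sqrt\ell}$ in modulus. Therefore

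$$
\operatorname{rank}(I-P)\le s,\qquad XP\approx0,\qquad(\tilde L-L)P\approx0,\qquad X\tilde GP\approx0 .\tag{18}
$$

The last estimate also holds at $\omega=0$.

*Weights for the group $0$.* Let $\Omega_k^0=\operatorname{diag}(e^{w_k})$, where $w_k\in[-h,h]^N$ has two parts. The first is a fixed *ladder*, which contains each of $-h,-h+\epsilon,\dots,h$ exactly $3s$ times. The second is a vector $u_k\in\mathbb R^{N'}$, defined below starting from $u_0=0$. Note that $n-N'\le cn\ell^{-1/20}\ln\ell$.

Apply Lemma 2 to $\tilde L$ with a corner of size $2p$, obtaining $O$ and $D$. Give each of the $n$ coordinates an input exponent $\xi$ and an output exponent $\xi'$.

1. Let $d_i$ be the $N'$ smallest entries of $D$, and $\bar d$ their geometric mean. Order them as in Lemma 1 and put $u_{k,i}=u_{k-1,i}+\ln(\bar d/d_i)$. Then $u_k$ has zero mean and spread at most $\ln(2\Delta/\lambda_*)\le h$. Set $\xi=u_{k-1,i}$ and $\xi'=u_{k,i}$.
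2. Match the other entries of $D$, which are at least $\bar d$, with the ladder entries $w$. Set $\xi=\min(w+\epsilon,h)$ and $\xi'=\max(w-\epsilon,-h)$.
3. On the corner, set $\xi=-h$ and $\xi'=h$.

Define $F_{\rm in}=O\operatorname{diag}(e^{\xi})O^T$ and $F_{\rm out}=O\operatorname{diag}(e^{\xi'})O^T$.

From $\det\tilde L\ge\lambda_*g^{n-1}$ one gets $\bar d^{N'}\ge\lambda_*g^{N'}(2\Delta)^{N'-n}$. So $\bar d\ge e^{-\epsilon}g$ for large $\ell$ and $n$. On the three kinds of coordinates, the weighted gains are at most $1/\bar d$, $e^{2\epsilon}/\bar d$ and $e^{-2h}/\lambda_*$, respectively. The error from Lemma 2 is negligible by the resolvent identity. Hence

$$
\|F_{\rm out}^{-1}\tilde GF_{\rm in}\|\le e^{3\epsilon}/g+1/\ell .\tag{19}
$$

The ladder leaves spare room at every weight. For $-h\le t<h$, exactly one ladder level lies in $(t,t+\epsilon]$. Since the corner has $2p\le s$ coordinates,

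$$
\#\{\xi'>t\}+2s\le\#\{w_k>t\},\qquad\#\{-\xi>t\}+2s\le\#\{-w_{k-1}>t\}.\tag{20}
$$

*Sorting.* Consider
$$M=B^T[F_{\rm out}^2+\ell^4(I-P)^2]B.$$
It is nearly sparse and satisfies $M\preceq e^{2h+\epsilon}I$. By interlacing and Eq. (18), it has at most $\#\{\xi'>t\}+s$ eigenvalues above $e^{2t}$.

Apply Lemma 2 to $M$ with a corner of size $s$, obtaining $O'$. Cap the diagonal entries at $e^{2h}$ and replace the corner by $e^{2h}I$. The resulting diagonal matrix $\hat D$ satisfies $O'^TMO'\preceq e^\epsilon\hat D+\zeta I$.

For every real $t$, $\hat D$ has at most $\#\{w_k>t\}$ entries above $e^{2t}$. This follows from Eq. (20) for $-h\le t<h$, and is trivial otherwise. After permuting the columns of $O'$, one thus has $\hat D\preceq(\Omega^0_k)^2$ and $O'^TMO'\preceq e^{2\epsilon}(\Omega_k^0)^2$.

Put $\hat W=BO'$. Construct $\hat U$ in the same way from $B'$, $F_{\rm in}^{-1}$ and $-w_{k-1}$. Then

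$$
\begin{aligned}
\|F_{\rm out}\hat W(\Omega_k^0)^{-1}\|&\le e^\epsilon,&\qquad\|(I-P)\hat W(\Omega_k^0)^{-1}\|&\le c\ell^{-2},\\
\|F_{\rm in}^{-1}\hat U\Omega_{k-1}^0\|&\le e^\epsilon,&\|(I-P)\hat U\Omega^0_{k-1}\|&\le c\ell^{-2}.
\end{aligned}\tag{21}
$$

*Making the bases sparse.* An arbitrary sparse approximation would not do, because $\|G\|$ is not uniformly bounded. The approximation must preserve some cancellations exactly.

Let $Z$ be $(I-X)$ times a sparse $\zeta$-approximation of $\tilde L^{-1}P\hat W$. Let $W^d$ be $BB^T$ times a sparse $\zeta$-approximation of $(I-P)\hat W$. Set

$$
W^0=LZ+W^d .
$$

By Eq. (18), $Z\approx\tilde L^{-1}P\hat W$ and $LZ\approx P\hat W$. Since $I-BB^T\preceq X$, also $W^d\approx(I-P)\hat W$. Using the identity $(G-\tilde G)L=GL\tilde G(\tilde L-L)$ and $\|GL\|\le1$, one obtains

$$
\begin{gathered}
W^0\approx\hat W,\qquad XZ=0,\qquad(G-\tilde G)LZ\approx0,\qquad XGLZ\approx0,\\
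W^d=BB^TW^d,\qquad\|W^d(\Omega_k^0)^{-1}\|\le c\ell^{-2}.
\end{gathered}\tag{22}
$$

Define $U^0=LZ'+U^d$ in the same way from $\hat U$ and $B'$.

The square matrices $W_k=[W^+,W^-,W^0]$ and $U_k=[U^+,U^-,U^0]$ are sparse. Their singular values lie in $[e^{-\epsilon},e^{2\epsilon}]$, and they depend on neither $\omega$ nor $m$. The only quantity defined recursively in $k$ is the bounded vector $u_k$, so the sparsity bound does not deteriorate with depth.

**Gain of one layer.**— Let $\Omega_k=\Omega_k^+\oplus\Omega_k^-\oplus\Omega_k^0$. I claim that, for $1\le k\le m$,

$$
\mathcal G_k=\Omega_k^{-1}W_k^TG_kU_k\Omega_{k-1}\qquad\text{satisfies}\qquad\|\mathcal G_k\|\le e^{6\epsilon}/g_k .\tag{23}
$$

Denote the nine blocks by $\mathcal G^{ab}$, with output group $a$ and input group $b$. Since $G^T=G$, the construction has a mirror symmetry under transposition. It exchanges $W\leftrightarrow U$, $\Phi\leftrightarrow\Psi$, $S\leftrightarrow S'$, $B\leftrightarrow B'$, $+\leftrightarrow-$ and $\Omega_k\leftrightarrow\Omega_{k-1}^{-1}$. Equations (15)–(17) and (22) hold in mirror form with the same proofs. Six estimates therefore suffice.

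*Blocks $++$ and $--$.* Equations (15) and (16) give
$$\|\mathcal G^{++}\|\le(\theta^{-1}+c/A)/\gamma\le e^{2\epsilon}/g+c/A.$$

*Block $+-$.* Write $G=R\Theta R$ and use the first bound of Eq. (17) together with its mirror image. This gives $\|\mathcal G^{+-}\|\le4/A^2$.

*Block $-+$.* Equation (11) and the bounds following Eq. (14) give
$$\|\mathcal G^{-+}\|\le cA^4|\omega|^{-1}\cdot|\omega|A^{-5}=c/A.$$

*Blocks $+0$ and $0-$.* The columns of $W^+$ lie in the range of $X$. The term $LZ'$ of $U^0$ therefore contributes a negligible amount, by Eq. (22). By Eqs. (17) and (22), the term $U^d$ contributes at most $(2/A)\cdot c\ell\cdot c\ell^{-2}$. Hence $\|\mathcal G^{+0}\|\le c/\ell$.

*Blocks $0+$ and $-0$.* Since $XZ=0$ exactly,
$$(LZ)^TGL\Phi=Z^TL\Phi-z(GLZ)^T\Phi=-z\,(XGLZ)^T\Phi .$$
The factor $z$ absorbs the factor $|\omega|^{-1/2}$ in $\|\Omega^+_{k-1}\|$, so this contribution is negligible. Equations (15) and (16) give $\|B^TGU^+\Omega^+_{k-1}\|\le cA^2\ell$. With the bound on $W^d$ in Eq. (22), this yields $\|\mathcal G^{0+}\|\le cA^2/\ell$.

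*Block $00$.* By Eq. (22),
$$(W^0)^TGU^0\approx\hat W^T\tilde G\hat U+(W^d)^T(G-\tilde G)U^d .$$
After weighting, Eqs. (19) and (21) bound the first term by $e^{5\epsilon}/g+c/\ell$. Equation (17) gives $\|B^T(G-\tilde G)B'\|\le c\ell^2$, so the second term contributes at most $c\ell^{-2}$.

Adding the off-diagonal blocks to the block-diagonal part gives
$$\|\mathcal G_k\|\le e^{5\epsilon}/g_k+c/A+cA^2/\ell .$$
Since $g_k\le2\Delta$, Eq. (23) follows by fixing $A$, then $\ell$, then $n_*$, all as functions of $\Delta$ and $\epsilon$.

**Many layers.**— For $n\ge n_*$, define

$$
Q_k=e^{2\epsilon}\,U_{k+1}W_k^T .
$$

Its singular values lie in $[1,e^{6\epsilon}]$, and its number of nonzero entries per row and column is bounded in terms of $\Delta$ and $\epsilon$. The weights cancel between consecutive layers, so that

$$
H_m=e^{2\epsilon(m-1)}\,(W_m^T)^{-1}\,\Omega_m\,\mathcal G_m\cdots\mathcal G_1\,\Omega_0^{-1}\,U_1^{-1}.
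$$

From here on, $c$ may include the parameters just fixed. Hölder's inequality for Schatten norms and Eq. (23) give

$$
\|H_m\|_F^2\le c\,e^{16\epsilon m}\Big(\prod_{k=1}^mg_k^{-2}\Big)\big(\operatorname{tr}\Omega_m^4\ \operatorname{tr}\Omega_0^{-4}\big)^{1/2}.
$$

Each layer appears at most once in $\Gamma_m^+$ and at most once in $\Gamma_0^-$, and $\operatorname{tr}R_k^4=\|G_k\|_F^2$. Both traces are therefore at most $c\,(n+\sum_{k\le m}\|G_k\|_F^2)$. For $|\omega|\le2\Delta$ one also has $n\le c\|G_1\|_F^2$. Hence

$$
\|H_m\|_F^2\le c\,e^{16\epsilon m}\Big(\prod_{k=1}^mg_k^{-2}\Big)\sum_{k=1}^m\|G_k\|_F^2 .\tag{24}
$$

For $n<n_*$, use the orthogonal couplings of Eq. (8). They have fewer than $n_*$ links per node, and they also satisfy Eq. (24) for $|\omega|\le2\Delta$.

In both cases, for $|\omega|>2\Delta$ one has $\|G_k\|\le1/(2\Delta)\le1/g_k$, and Eq. (24) follows directly from Eq. (2).

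It remains to integrate Eq. (24) over $\omega$, use $m\le ce^{\epsilon m}$, and replace $\epsilon$ by $\epsilon/17$. This gives Eq. (4) with $\epsilon$-lossless couplings and completes the proof of Theorem 1. ∎

**Conclusion.**— I showed that, for connected layers with edge weights at least one and bounded weighted degrees, the size-dependent amplification of Ref. [3] can be removed without modifying the layers or weakening the coupling. A bounded number of signed links per node is enough at every depth. The optimal gain per layer is fixed by the number of spanning trees, and dense couplings do not improve on it at depths up to $n/K$. In particular, for any fixed $\nu<1$, multiplying the couplings of Theorem 1 by $\nu$ and taking $\epsilon$ small makes fluctuations decay exponentially with depth, whatever the algebraic connectivities.

The general construction has practical limits. Its constant $K$ is very large, its links may join distant nodes, and it relies on exact cancellations whose sensitivity to errors in the weights I have not studied. Theorem 2 shows that, for two identical layers, one link per node and a small constant suffice. Whether one-to-one links can keep the amplification independent of the size at every depth remains open.
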